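# Common neighbors without relaxation: a sharp threshold for K-means in sparse block models with many equal communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lemhadri and Emin recover communities with PECOK, a semi-definite relaxation of $K$-means on the rows of the adjacency matrix. We determine the threshold of the unrelaxed problem. Consider the planted partition model with $K$ communities of size $m$, edge probabilities $p,q$ and expected degree $d$. We work under a growth assumption which, near the threshold and for $d\le m$, only asks that $K\gg\ln n$ and $d\gg\ln^2n$. With high probability, the global optimum of $K$-means is the true partition above the threshold $m(p-q)^2=1-e^{-d/m}$, and misclassifies almost every vertex below it. For $d=o(m)$ this is the Kesten–Stigum threshold, and imposing the community sizes lowers it by exactly a factor of two. Hence no tightening of the relaxation is exact below these thresholds. For the objective with its diagonal removed, we also find the threshold for every connectivity matrix that satisfies the growth assumption and whose row separations tend to zero.

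## 1 Introduction

### 1.1 Clustering by common neighbors

Let $X$ be the adjacency matrix of a stochastic block model with $n$ vertices and connectivity matrix $Q$. The entries of $X^2$ count common neighbors. Building on [2], Lemhadri and Emin [1] maximize $\langle X^2,B\rangle$ over a semi-definite relaxation of the set of partitions. They prove exact recovery when

$$\Delta\ \ge\ c\Big(Q_\infty\ln n+\frac{\ln n+nQ_\infty}{m}\Big).\tag{1}$$

Here $\Delta$ is the smallest squared distance between the mean rows of two communities, $Q_\infty$ is the largest entry of $Q$, and $m$ is the smallest community size.

### 1.2 The role of the relaxation

With more than $\ln n$ communities, the dominant term of (1) is $nQ_\infty/m$. In the planted partition model with $p\asymp q$, it corresponds up to a constant to the Kesten–Stigum threshold $m^2(p-q)^2=d$. That threshold is the conjectured limit of polynomial-time methods when $K$ is not too large [10, 11].

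One would therefore expect this term to be the price of convexity, and to vanish if $K$-means were solved exactly. This is what happens for Gaussian mixtures [8]. We show that it does not happen in sparse graphs. For equal communities with $K\gg\ln n$ and $\ln^2n\ll d\ll m$, exhaustive search over all partitions has its transition exactly at the Kesten–Stigum threshold.

### 1.3 Our approach

The obstruction is simple. Merging two communities costs $m\Delta/2$ in the objective and frees one label. Give that label to the neighborhood of a single vertex. Any two members of the new group have a common neighbor, which gains about $d$. So the true partition loses once $m\Delta/2<d$, provided that $d=o(m)$.

Most of the work is to show that such *stars* are the only way to overfit. Under our growth assumption, we expand the objective, uniformly over all partitions, as a gain from stars minus a loss of signal. We then compute the largest gain that a given loss allows. It is governed by how much of the graph $K$ neighborhoods can cover, which is the origin of $1-e^{-d/m}$.

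## 2 The stochastic block model

### 2.1 Definitions and notations

The $n=Km$ vertices form $K\ge2$ communities $G_1,\dots,G_K$, **each of size $m$**. For $a\in G_j$ and $b\in G_k$ put $P_{ab}=Q_{jk}$. The matrix $X$ is symmetric with zero diagonal, and the entries $X_{ab}$, $a<b$, are independent Bernoulli$(P_{ab})$ variables. All parameters may depend on $n$, and "w.h.p." means with probability tending to one. Set

$$L=\ln n,\qquad \rho=Q_\infty,\qquad d=\max_a\sum_cP_{ac},\qquad \nu=\max_a\sum_cP_{ac}^2,$$

$$h=\min(d,m),\qquad \varphi=1-e^{-d/m},\qquad \Delta_{jk}=m\sum_l(Q_{lj}-Q_{lk})^2 .$$

Note that $h/(2m)\le\varphi\le h/m$. Let $\Delta$ and $\Delta_+$ be the minimum and the maximum of $\Delta_{jk}$ over $j\ne k$.

The model is *regular* if every row of $P$ sums to $d$. The *planted partition model* has $Q_{kk}=p$ and $Q_{jk}=q$ for $j\neq k$, with $p-q$ of either sign. It is regular, and $\Delta_{jk}=2m(p-q)^2$ for all $j\ne k$.

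A partition into $K$ nonempty groups $S_1,\dots,S_K$ is represented by $B=\sum_i1_{S_i}1_{S_i}^t/|S_i|$. Let $\mathcal P$ be the set of these matrices, $\mathcal P_m$ the subset in which all groups have size $m$, and $B^*$ the matrix of the true partition. The misclassified fraction is

$$\mathrm{err}(B)=1-\frac1n\max_\pi\sum_i|S_i\cap G_{\pi(i)}|,$$

where $\pi$ ranges over the permutations of $[K]$.

We write $\deg_S(c)$ for the number of neighbors of $c$ in $S$, and $N(I)$ for the set of vertices with a neighbor in $I$. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise.

### 2.2 Earlier work

Three lines of work are relevant.

- **Relaxed $K$-means.** The relaxation is due to Peng and Wei [3]. Giraud and Verzelen [4] extended the guarantee of [1] to partial recovery, still under $\Delta\gtrsim nQ_\infty/m$.
- **Likelihood and its relaxations.** Chen and Xu [5] showed that maximum likelihood is optimal in order for the planted partition model, and that its convex relaxation is not when $K$ is large. Hajek, Wu and Xu [6] located this change at $K\asymp\ln n$. Guo, Fang and Lu [7] recently found the sharp tightness boundary at that scale. In these results the loss comes from relaxing.
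- **Exact $K$-means.** Even, Giraud and Verzelen [8] proved that it attains the information-theoretic rate for balanced isotropic Gaussian mixtures. It is biased when variances are unequal [9], which the diagonal penalty of [2] is designed to correct.

We know of no earlier determination of the threshold of exact $K$-means on a block model with many communities.

## 3 Main results

### 3.1 The unrelaxed programs

Let $M=X^2-\mathrm{diag}(X^2)$. **In a regular model, all our statements also hold for $M=X^2$**, the objective of [1]. We study

$$\max_{B\in\mathcal P}\langle M,B\rangle\qquad\text{and}\qquad\max_{B\in\mathcal P_m}\langle M,B\rangle .$$

For $M=X^2$, the first program is $K$-means on the rows of $X$ [3], and the program of [1] replaces $\mathcal P$ by a convex superset. The second program also uses the community sizes.

### 3.2 Sharp thresholds

**Assumption A.** $\ (m\rho+L)L=o(h)$ and $(m\nu+d)L=o(h^2)$.

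**Remark 1.** If $d\le m$, the first condition implies the second, because $\nu\le d\rho$. It then reads $Q_\infty\ln n+(\ln^2n)/m=o(d/m)$.

**Remark 2.** In a planted partition model with $m(p-q)^2=O(\varphi)$, Assumption A holds as soon as

$$K\gg L,\qquad h\gg L^2,\qquad Kq^2L\to0,\qquad dL\ll m^2 .$$

Indeed, $m|p-q|=O(\sqrt h)$, so $m\rho\le mq+O(\sqrt h)$ and $m\nu\le3mnq^2+O(h)$. Moreover $mnq^2L\le\min(4d^2L/K,\ m^2Kq^2L)=o(h^2)$, and $(mqL)^2=(L/K)\,mnq^2L$. For $d\le m$, the last two displayed conditions follow from the first two.

**Theorem 1.** *Consider a planted partition model satisfying Assumption A, and fix $\eta\in(0,1)$. Take either*

- *$\mathcal F=\mathcal P$ and $\varphi^*=1-e^{-d/m}$, or*
- *$\mathcal F=\mathcal P_m$ and $\varphi^*=d/(2m)$, assuming in this case that $d=o(m)$.*

*(i) If $m(p-q)^2\ge(1+\eta)\varphi^*$, then w.h.p. $B^*$ is the unique maximizer of $\langle M,\cdot\rangle$ over $\mathcal F$.*

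*(ii) If $m(p-q)^2\le(1-\eta)\varphi^*$, then w.h.p. every maximizer $\widehat B$ over $\mathcal F$ has $\mathrm{err}(\widehat B)=1-o(1)$.*

The next result shows that the separation $\Delta$ of [1] remains the right parameter for general connectivity matrices.

**Theorem 2.** *Let $Q$ be any connectivity matrix satisfying Assumption A, and fix $\eta\in(0,1)$.*

*(i) If $\Delta\ge(2+\eta)(1-e^{-d/m})$, then w.h.p. $B^*$ is the unique maximizer of $\langle M,\cdot\rangle$ over $\mathcal P$.*

*(ii) If $\Delta\le(2-\eta)(1-e^{-d/m})$ and $\Delta_+=o(1)$, then w.h.p. $B^*$ is not a maximizer.*

Since $\Delta_+\le2\nu\le2d\rho$, the condition $\Delta_+=o(1)$ holds for every $Q$ with $dQ_\infty\to0$.

**Corollary.** *Consider a planted partition model satisfying Assumption A, and fix $\eta\in(0,1)$. The following hold w.h.p.*

*(i) If $m(p-q)^2\le(1-\eta)(1-e^{-d/m})$, there is no set $\mathcal C\supseteq\mathcal P$ over which $B^*$ maximizes $\langle X^2,\cdot\rangle$.*

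*(ii) If $d=o(m)$ and $m^2(p-q)^2\le(1-\eta)d/2$, there is no set $\mathcal C\supseteq\mathcal P_m$ and no diagonal matrix $\Gamma$, even depending on $X$, such that $B^*$ maximizes $\langle X^2-\Gamma,\cdot\rangle$ over $\mathcal C$.*

This follows from Theorem 1(ii), since $\langle\Gamma,B\rangle$ is constant on $\mathcal P_m$. It covers, for instance, every level of the sum-of-squares hierarchy for these programs.

## 4 Comparison with previous results

We compare results in the planted partition model under Assumption A.

*PECOK.* If $p\asymp q$ and $d=O(m)$, the right-hand side of (1) has order $d/m\asymp\varphi$. So the theorem of [1] is optimal up to a constant among all relaxations of its objective, tractable or not. If $d\gg m$, the unrelaxed threshold saturates at $m(p-q)^2=1$, and exhaustive search improves on (1) by a factor of order at least $d/m$.

*Maximum likelihood.* For $p>q$, maximum likelihood is exact once $m(p-q)^2\gtrsim p\ln n$ [5], and $p\ln n=o(\varphi)$. The gap can be polynomial. With $K=n^{1/4}$ and $q=n^{-1/3}$, $K$-means has its transition at $p-q=n^{-5/12}$, whereas maximum likelihood succeeds for $p-q\gtrsim n^{-13/24}\sqrt{\ln n}$.

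*Gaussian mixtures.* For independent Gaussian rows in dimension $n$ with variance $q$, exact $K$-means succeeds once $\Delta\gtrsim q(\ln n+\sqrt{K\ln n})$ [8]. This quantity is also $o(\varphi)$, so the Gaussian rate does not carry over to sparse graphs. The cause is not the diagonal bias of [9], as part (ii) of the Corollary shows.

*Scope.* We do not treat unequal community sizes, or models outside Assumption A such as graphs of constant density. The Corollary concerns the exactness of a relaxation, as does the theorem of [1]. It does not rule out recovering the communities by post-processing a solution.

## 5 Proofs

### 5.1 Proof of Theorems 1 and 2

Throughout, $n$ is large and $C$ denotes an absolute constant. All $o(\cdot)$ bounds are deterministic and uniform over the sets, vectors and partitions involved. Fix $\gamma=\gamma_n\to0$ such that

$$(m\rho+L)L\le\gamma^2h,\qquad(m\nu+d)L\le\gamma^2h^2.\tag{2}$$

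In particular $\rho L\le2\gamma^2\varphi$, $h\ge L^2/\gamma^2$, and $K\ge d/(m\rho)\to\infty$. For $s\in[n]$ define

$$\sigma(s)=h\Big(1+\frac sm\Big),\qquad\tau(s)=\frac{\gamma\sigma(s)}L,\qquad\theta(s)=\frac{\sigma(s)}{\sqrt L}.$$

Then $\tau(s)=o(\theta(s))$, and (2) gives

$$s\rho+L\le\gamma\tau(s),\qquad(s\nu+d)L\le\gamma^2\sigma(s)^2.\tag{3}$$

Let $B\in\mathcal P$ have groups $S_i$. Put $s_i=|S_i|$ and $n_{ik}=|S_i\cap G_k|$. The distance to the truth and the loss of signal are

$$\delta(B)=\sum_{j\ne k}|B_{G_jG_k}|_1=n-\sum_{i,k}\frac{n_{ik}^2}{s_i},\qquad\Lambda(B)=\frac12\sum_{j\ne k}\Delta_{jk}|B_{G_jG_k}|_1 .$$

We have $\Lambda\ge\Delta\delta/2$, with equality in the planted partition model. Also $0<\delta(B)\le n$ for $B\neq B^*$.

The *scattered part* $R_i$ of $S_i$ is the union of those sets $S_i\cap G_k$ for which $n_{ik}\le\gamma m$. Its *hubs* form the set $T_i=\{c:\deg_{R_i}(c)>\theta(s_i)\}$. The gain from stars is

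$$\mathrm{St}(B)=\sum_i\frac1{s_i}\sum_{c\in T_i}\deg_{R_i}(c)^2 .$$

The theorems follow from three lemmas, all under Assumption A.

**Lemma 1.** *W.h.p., for all $B\in\mathcal P$,*
$$\langle M,B-B^*\rangle=(1+o(1))\,\mathrm{St}(B)-(1+o(1))\,\Lambda(B)+o(\varphi\,\delta(B)).$$

**Lemma 2.** *W.h.p.:*

*(a) $\mathrm{St}(B)\le(1+o(1))\,\varphi\,\delta(B)$ for all $B\in\mathcal P$;*

*(b) $\mathrm{St}(B)\le(1+o(1))\,\frac d{2m}\,\delta(B)$ for all $B\in\mathcal P_m$.*

**Lemma 3.** *W.h.p.:*

*(a) some $B\in\mathcal P$ has $\mathrm{St}(B)\ge(1-o(1))d$, $\ \Lambda(B)\le m\Delta/2+d\Delta_+$ and $\varphi\,\delta(B)\le3d$;*

*(b) in a regular model, some $B\in\mathcal P$ has $\mathrm{St}(B)\ge(1-o(1))\,n\varphi$;*

*(c) in a regular model with $d=o(m)$, some $B\in\mathcal P_m$ has $\mathrm{St}(B)\ge(1-o(1))\,nd/(2m)$.*

For Theorem 2 take $\mathcal F=\mathcal P$ and $\varphi^*=\varphi$. In all cases $\varphi^*\asymp\varphi$. Lemmas 1 and 2 give, for every $B\in\mathcal F$,

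$$\langle M,B-B^*\rangle\le\Big((1+o(1))\varphi^*-(1-o(1))\frac\Delta2\Big)\delta(B).\tag{4}$$

This proves part (i) of both theorems.

For Theorem 2(ii), we have $m\Delta/2\le(1-\eta/2)d$. By Lemma 1, the partition of Lemma 3(a) satisfies $\langle M,B-B^*\rangle\ge(\eta/2-o(1))d>0$.

For Theorem 1(ii), Lemma 1 and Lemma 3(b) or (c) show that any maximizer satisfies

$$\langle M,\widehat B-B^*\rangle\ge(\varphi^*-\Delta/2)\,n-o(\varphi^*n).$$

Since $\varphi^*-\Delta/2\ge\eta\varphi^*$, comparison with (4) gives $\delta(\widehat B)=n-o(n)$. By Cauchy–Schwarz, for every permutation $\pi$,

$$\sum_in_{i\pi(i)}\le\Big(\sum_is_i\Big)^{1/2}\Big(\sum_i\frac{n_{i\pi(i)}^2}{s_i}\Big)^{1/2}\le\sqrt{n\,(n-\delta(\widehat B))}=o(n).\qquad\blacksquare$$

#### 5.1.1 Concentration estimates

We use Finner's inequality [14] in the following form. Let $f_a$ be nonnegative functions of independent variables, each variable entering at most two of the functions. Then $\mathbb E\prod_af_a\le\prod_a(\mathbb Ef_a^2)^{1/2}$.

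Each edge enters two rows of $X$. So if $\zeta_a$ is a function of row $a$, Markov's inequality with $f_a=e^{\zeta_a/2}$ gives

$$\mathbb P\Big(\sum_a\zeta_a>\sum_a\ln\mathbb Ee^{\zeta_a}+2\omega\Big)\le e^{-\omega}.\tag{5}$$

Put $W=X-\mathbb EX$ and $H=W^2-\mathrm{diag}(W^2)$. Then

$$x^tHx=\sum_c\xi_c(x),\qquad\text{where}\quad\xi_c(x)=\sum_{a\ne b}x_ax_bW_{ac}W_{bc}.$$

For any set $S$, the means $\mu_c=\mathbb E\deg_S(c)$ satisfy

$$\mu_c\le|S|\rho,\qquad\sum_c\mu_c\le|S|d,\qquad\sum_c\mu_c^2\le|S|^2\nu.\tag{6}$$

**Lemma 4.** *W.h.p., for all communities $j,k$, all $a\in G_j$, $b\in G_k$ and all vertices $c$:*

*(a) $\big||N(c)|-\sum_{a'}P_{a'c}\big|\le C\gamma h$ and $\deg_{G_k}(c)\le C\gamma^2h/L$;*

*(b) $|(WP)_{ab}-(WP)_{aa}|\le C\gamma(\Delta_{jk}+\varphi)$ and $|(WP)_{aa}|\le C\gamma h$;*

*(c) $|HB^*|_\infty\le C\gamma\varphi$.*

*Proof.* By Bernstein's inequality and a union bound, the four quantities in (a) and (b) are at most $C$ times

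$$\sqrt{dL}+L,\qquad m\rho+L,\qquad\sqrt{\rho\Delta_{jk}L}+\rho L,\qquad\sqrt{\rho\nu L}+\rho L,$$

respectively. Parts (a) and (b) then follow from (2).

For (c), write $(H1_{G_k})_a=\sum_{c\ne a}W_{ac}V_c$ with $V_c=\sum_{b\in G_k\setminus\{a\}}W_{cb}$. The family $(V_c)_{c\ne a}$ is independent of row $a$. Let $v=\gamma h/L$ and $V'_c=V_c1\{|V_c|\le v\}$. On the event in (a), $V'_c=V_c$.

By Cauchy–Schwarz, $\sum_cP_{ac}\mathbb EV_c^2\le m\nu$. Apply (5) to $\zeta_c=P_{ac}V_c'^2/(\rho v^2)\in[0,1]$, for which $\ln\mathbb Ee^{\zeta_c}\le2\mathbb E\zeta_c$. With probability at least $1-n^{-3}$,

$$\sum_{c\neq a}P_{ac}V_c'^2\le2m\nu+6\rho v^2L\le8\gamma^2h^2/L .$$

Bernstein's inequality, conditionally on $(V_c)$, gives $|\sum_{c\ne a}W_{ac}V'_c|\le C\gamma h$ with probability $1-O(n^{-3})$. Take a union bound over $(a,k)$ and divide by $m$. $\blacksquare$

The next two lemmas treat separately the vertices with few and with many neighbors in a set, in the spirit of Kahn and Szemerédi [12].

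**Lemma 5.** *W.h.p., for all $s\in[n]$ and all $x\in\{-1,0,1\}^n$ whose support $S$ has size at most $s$,*
$$\Big|\sum_{c:\ \deg_S(c)\le\tau(s)}\xi_c(x)\Big|\le C\gamma\,|S|\,\sigma(s).$$

*Proof.* Fix $s$, $x\neq0$ and $c$. Write $D=\deg_S(c)$, $\mu=\mathbb ED$, $\xi=\xi_c(x)$ and $\xi'=\xi1\{D\le\tau\}$. By (3), $\mu+L\le\gamma\tau$. We need three bounds.

First, $\mathbb E\xi=0$ and $|\xi|\le n^2$. Chernoff's bound gives $\mathbb P(D>\tau)\le2^{-\tau}\le n^{-4}$. Hence $|\mathbb E\xi'|\le n^{-2}$.

Second, a term in the expansion of $\mathbb E\xi^4$ vanishes unless each of its indices occurs at least twice. The remaining terms have two, three or four distinct indices. Since $\sum_{a\in S}\mathbb E|W_{ac}|^l\le\mu$ for $l\ge2$, we get $\mathbb E\xi^4\le C(\mu+\mu^2)^2$.

Third, $\xi=Y^2-\sum_{a\in S}W_{ac}^2$ with $Y=\sum_ax_aW_{ac}$. If $D\le\tau$, then $\sum_{a\in S}|W_{ac}|\le D+\mu\le2\tau$. Therefore $|\xi'|\le Y^21\{|Y|\le2\tau\}+2\tau$. Bernstein's inequality gives $\mathbb P(|Y|>y)\le2e^{-y^2/(4\tau)}$ for $0\le y\le2\tau$. Hence $\mathbb Ee^{|\xi'|/(8\tau)}\le C$.

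Using $e^y\le1+y+y^2e^{|y|}$ and Cauchy–Schwarz, these bounds give

$$\ln\mathbb Ee^{\pm\xi'/(16\tau)}\le n^{-2}+C(\mu+\mu^2)/\tau^2 .$$

Apply (5) with $\omega=5|S|L$, and then (6) and (3). The sum in the statement has absolute value at most

$$C|S|\Big(\frac{d+s\nu}{\tau}+\tau L\Big)\le C\gamma|S|\sigma .$$

The total failure probability is at most $\sum_{t\ge1}2n(2n)^tn^{-5t}=o(1)$. $\blacksquare$

An estimate similar to part (b) below is used by Frieze and Raut [13] to color the square of $G(n,c/n)$.

**Lemma 6.** *W.h.p., for all $s\in[n]$ and all sets $S$ with $|S|\le s$:*

*(a) $\sum_{c:\ \deg_S(c)>\tau(s)}\deg_S(c)\le C|S|\ln L$;*

*(b) the set $T=\{c:\deg_S(c)>\theta(s)\}$ satisfies $\sum_{c\in T}\deg_S(c)\le(1+o(1))\,|N(T)\cap S|$.*

*Proof.* Let $(j,z)=(\lceil2\ln L\rceil,\tau(s))$ for (a), and $(j,z)=(1,\theta(s))$ for (b).

Fix any set $T$ whose size $t\geq 1$ satisfies $t\rho\le j/8$. Let $D=\deg_T(a)$ and $\mu=\mathbb ED\le j/8$. Counting the supersets of a fixed $j$-set shows that $2^{(D-j)_+}\le1+\sum_{i>j}\binom Di$. Thus

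$$\mathbb E2^{(D-j)_+}-1\le\sum_{i>j}\frac{\mu^i}{i!}\le\mu^2\sum_{l\ge j-1}\frac{\mu^l}{l!}\le\mu^2e^{-2(j-1)}e^{e^2\mu}\le e^{2-j}\mu^2 .$$

Apply (5) with $\omega=3tL$, together with (6). W.h.p., all such $T$ satisfy $\sum_a(\deg_T(a)-j)_+\le Ct(e^{-j}t\nu+L)$. Consequently, for every $S$,

$$\sum_{c\in T}\deg_S(c)=\sum_{a\in S}\deg_T(a)\le j\,|N(T)\cap S|+Ct(e^{-j}t\nu+L).\tag{7}$$

Suppose that $t\le3js/z$. By (3), $t\rho\le3j\gamma\le j/8$ and $L=o(z)$. Moreover, for both choices of $(j,z)$,

$$e^{-j}t\nu\le\frac{3je^{-j}\gamma^2\sigma^2}{Lz}=o(z).$$

So the last term of (7) is $o(tz)$. If also $\deg_S(c)>z$ for all $c\in T$, this term can be absorbed on the left:

$$tz\le\sum_{c\in T}\deg_S(c)\le(1+o(1))\,j\,|N(T)\cap S|.\tag{8}$$

Now consider $\{c:\deg_S(c)>z\}$. If this set is nonempty, then $|S|>z$, so $t_0=\lceil2j|S|/z\rceil\le3js/z$. A subset of size $t_0$ would contradict (8). The set therefore has fewer than $t_0$ elements, and (8) applies to all of it. $\blacksquare$

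The last estimate limits how much of the graph a family of neighborhoods can cover. For $0<u\le f\le1$ let

$$\Psi(f,u)=\max_{y\ge0}\big[f(1-e^{-y})-uy\big]=f-u-u\ln(f/u).$$

**Lemma 7.** *W.h.p., for all $I\subseteq[n]$, $J\subseteq[K]$, $u\in(0,1]$ and $f\in[u,1]^K$ with $f_k=u$ outside $J$,*
$$\sum_kf_k|N(I)\cap G_k|\le(1+o(1))\Big(ud|I|+m\sum_{k\in J}\Psi(f_k,u)\Big)+\frac{C\gamma h}L\,(|I|+|J|).$$

*Proof.* We may assume $I\ne\emptyset$. For $a\in G_k$ put $y_k=\sum_{c\in I}P_{ac}$, so that $m\sum_ky_k\le d|I|$. We have

$$\mathbb P(a\in N(I))\le1-e^{-y_k/(1-\rho)}\le\frac{1-e^{-y_k}}{1-\rho}.$$

For $F\subseteq[K]$, apply (5) with $\zeta_a=\gamma1\{a\in N(I)\}$ on $\bigcup_{k\in F}G_k$ and $\zeta_a=0$ elsewhere. Take $\omega=3|I|L$ if $F=[K]$, and $\omega=3(|I|+|F|)L$ otherwise. W.h.p., for all $I$ and $F$,

$$\sum_{k\in F}|N(I)\cap G_k|\le(1+o(1))\,m\sum_{k\in F}(1-e^{-y_k})+\frac{2\omega}\gamma .$$

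Each level set $\{k:f_k>v\}$ is either $[K]$ or a subset of $J$. Integrate over $v\in[0,1]$. Conclude with $f_k(1-e^{-y_k})\le uy_k+\Psi(f_k,u)$, $\ \Psi(u,u)=0$ and $L/\gamma\le\gamma h/L$. $\blacksquare$

From now on we work on the events of Lemmas 4 to 7.

#### 5.1.2 Proof of Lemma 1

The split into signal, linear noise and quadratic noise follows [1, 2]. Those papers bound the quadratic noise through its operator norm, whereas we evaluate it.

*Step 1: counting.* Put $t_i=s_i^{-1}\sum_kn_{ik}(1-n_{ik}/m)$. Then $\sum_it_i=\delta/m$ and $t_i\ge(1-s_i/m)_+$. Therefore

$$\sum_{a,b}\min(B_{ab},B^*_{ab})=\sum_{i,k}\frac{n_{ik}^2}{\max(s_i,m)}\ge n-\delta-\sum_is_i\Big(1-\frac{s_i}m\Big)_+\ge n-2\delta.\tag{9}$$

The entries of both $B$ and $B^*$ sum to $n$, and $\sum_i(1-s_i/m)=0$. Hence

$$|B-B^*|_1\le4\delta,\qquad\sum_a|B_{aa}-B^*_{aa}|=\sum_i\Big|1-\frac{s_i}m\Big|\le\frac{2\delta}m.\tag{10}$$

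Let $U_i$ be the union of the communities $G_k$ with $n_{ik}>m/2$. Let $x_i=1_{S_i}-1_{U_i}$, with support $E_i$ of size $e_i$. Then

$$e_i=\sum_k\min(n_{ik},m-n_{ik})\le\min(s_i,2s_it_i).$$

By (9), $\sum_is_it_i=n-\sum_{i,k}n_{ik}^2/m\le2\delta$. It follows that

$$\sum_ie_i\le4\delta,\qquad\sum_i\frac{e_i}{s_i}\,\sigma(s_i)\le\frac{6h\delta}m\le12\varphi\delta.\tag{11}$$

*Step 2: signal and linear noise.* Define $Z$ by $M=P^2+WP+PW+H+Z$. The rows of $B$ sum to one, and the columns of $P$ depend only on the community. So $\langle P^2,B-B^*\rangle=-\Lambda$, and by Lemma 4(b),

$$\langle WP+PW,B-B^*\rangle=2\sum_{a,b}B_{ab}\big((WP)_{ab}-(WP)_{aa}\big)=o(\Lambda+\varphi\delta).$$

Here the terms with $a,b$ in the same community vanish.

For $a\ne b$ we have $Z_{ab}=-(P_{aa}+P_{bb})X_{ab}$, so $|Z_{ab}|\le2\rho$. On the diagonal, $Z_{aa}=M_{aa}+O(\gamma h)$, by Lemma 4(b) and $(P^2)_{aa}\le\nu\le\gamma h$. Either $M_{aa}=0$ for all $a$, or the model is regular and $M_{aa}=|N(a)|=d+O(\gamma h)$ for all $a$. Since $\mathrm{tr}(B-B^*)=0$, (10) gives $\langle Z,B-B^*\rangle=o(\varphi\delta)$.

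*Step 3: reduction to the vectors $x_i$.* Write

$$B-B^*=\sum_i\frac{x_ix_i^t}{s_i}+A_1+A_1^t+A_2,\qquad A_1=\sum_i\frac{x_i1_{U_i}^t}{s_i},\quad A_2=\sum_i\frac{1_{U_i}1_{U_i}^t}{s_i}-B^* .$$

Since $e_i\le s_i$ and $|U_i|\le2s_i$, the first sum and $A_1$ have $\ell_1$ norm $O(\delta)$ by (11). By (10), so does $A_2$. For $l=1,2$ we have $A_lB^*=A_l$, and hence $|\langle H,A_l\rangle|\le|HB^*|_\infty|A_l|_1$. Lemma 4(c) gives

$$\langle H,B-B^*\rangle=\sum_i\frac1{s_i}\sum_c\xi_c(x_i)+o(\varphi\delta).\tag{12}$$

*Step 4: only hubs contribute.* Fix $i$ and evaluate $\sigma,\tau,\theta$ at $s_i$. We have $x_i=1$ on $R_i$. The set $E_i\setminus R_i$ lies in the communities with $n_{ik}>\gamma m$, of which there are at most $s_i/(\gamma m)$. By Lemma 4(a), $\deg_{E_i\setminus R_i}(c)\le C\tau$ for every $c$.

Put $D_c=\deg_{E_i}(c)$, and note that $\sum_{a\in E_i}|W_{ac}|\le D_c+s_i\rho\le D_c+\gamma\tau$. There are three kinds of vertices.

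- Those with $D_c\le\tau$ contribute $o(e_i\sigma)$ in total, by Lemma 5.
- If $D_c>\tau$ and $c\notin T_i$, then $D_c\le\theta+C\tau\le2\theta$, so $|\xi_c(x_i)|\le4D_c^2\le8\theta D_c$. By Lemma 6(a), these vertices contribute $O(\theta e_i\ln L)=o(e_i\sigma)$.
- If $c\in T_i$, then $\sum_a(x_i)_aW_{ac}=\deg_{R_i}(c)+O(\tau)$ and $\sum_{a\in E_i}W_{ac}^2=O(\deg_{R_i}(c))$. As $\tau=o(\theta)$ and $\theta\to\infty$, we get $\xi_c(x_i)=(1+o(1))\deg_{R_i}(c)^2$.

By (11) and (12), $\langle H,B-B^*\rangle=(1+o(1))\,\mathrm{St}(B)+o(\varphi\delta)$. Together with Step 2, this proves the lemma. $\blacksquare$

#### 5.1.3 Proof of Lemma 2

Let $R=\bigcup_iR_i$ and $r_k=|R\cap G_k|/m$.

*Part (a).* Let $w_i=|R_i|/s_i$, let $c_i$ maximize $\deg_{R_i}$, and put

$$g_k=\frac1m\sum_iw_i\,|N(c_i)\cap R_i\cap G_k|\ \le\ r_k .$$

Lemma 6(b), applied to $R_i$, gives

$$\mathrm{St}(B)\le(1+o(1))\sum_iw_i\deg_{R_i}(c_i)=(1+o(1))\,m\sum_kg_k.\tag{13}$$

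We next measure the share of labels that each community keeps. Put

$$\ell_k=\sum_{i:\ n_{ik}>\gamma m}\frac{n_{ik}}{s_i},\qquad z_k=(1-\ell_k)_+ .$$

Since $\sum_k\ell_k=K-\sum_iw_i$, we have $\sum_iw_i\le\sum_kz_k$.

For fixed $k$, the numbers $n_{ik}$ exceeding $\gamma m$ add up to $m(1-r_k)$. Their contribution to $\sum_in_{ik}^2/s_i$ is therefore at most $m(1-r_k)\min(1,\ell_k)=m(1-r_k)(1-z_k)$. The remaining pairs $(i,k)$ contribute at most $\gamma m\sum_iw_i$ in total. Hence

$$\delta\ge(1-\gamma)\,m\sum_k\big[z_k+r_k(1-z_k)\big].\tag{14}$$

With the graph fixed, keep each index $i$ with probability $w_i$, and let $I$ be the set of the $c_i$ whose index is kept. Independently, put each $k$ in $J$ with probability $z_k$. The sets $R_i$ are disjoint, so $\mathbb E|N(I)\cap G_k|\ge mg_k$. Also $\mathbb E|I|\le\sum_kz_k=\mathbb E|J|$.

Apply Lemma 7 with $u=e^{-d/m}=1-\varphi$ and $f_k=1$ on $J$. For this choice, $ud+m\Psi(1,u)=m\varphi$ and $\mathbb Ef_k=1-\varphi(1-z_k)$. Taking expectations gives

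$$\sum_kg_k\big(1-\varphi(1-z_k)\big)\le(1+o(1))\,\varphi\sum_kz_k .$$

Since $g_k\le r_k$, it follows that $\sum_kg_k\le(1+o(1))\,\varphi\sum_k[z_k+r_k(1-z_k)]$. Now use (13) and (14).

*Part (b).* Assign each vertex of $N(T_i)\cap R_i$ to one of its neighbors in $T_i$. Let $\beta_{ic}$ be the number of vertices of $R_i$ assigned to $c$, and let $\beta_c=\sum_i\beta_{ic}$. Then $\sum_c\beta_c\le|R|$.

By Lemma 6(b), $\sum_{c\in T_i}(\deg_{R_i}(c)-\beta_{ic})=o(|R_i|)$. All degrees, and hence all $\beta_c$, are at most $(1+o(1))d$. Therefore

$$m\,\mathrm{St}(B)\le\sum_c\beta_c^2+o(d|R|)=2d\int_0^1\sum_c(\beta_c-ud)_+\,du+o(d|R|).\tag{15}$$

Let $I_u=\{c:\beta_c>ud\}$ and $J=\{k:r_k>\gamma\}$. Then $d\int_0^1|I_u|\,du\le|R|$ and $|J|\le|R|/(\gamma m)$. Set $f_k=u$ outside $J$. On $J$ set $f_k=\min(1,u/(1-r_k))$, with $f_k=1$ if $r_k=1$. We have

$$\sum_{c\in I_u}\beta_c\le|N(I_u)\cap R|\le\sum_k\Big[f_k|N(I_u)\cap G_k|+(1-f_k)\,mr_k\Big].$$

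Put $\psi_k(u)=\Psi(f_k,u)+(1-f_k)r_k$. Lemma 7 yields

$$\sum_c(\beta_c-ud)_+\le(1+o(1))\,m\sum_k\psi_k(u)+o(d|I_u|+|R|).$$

For $k\in J$,

$$\psi_k(u)=\begin{cases}r_k+u\ln(1-r_k),&u<1-r_k,\\ 1-u+u\ln u,&u\ge1-r_k,\end{cases}\qquad\text{so}\qquad2\int_0^1\psi_k=r_k-\frac{r_k^2}2 .$$

For $k\notin J$, $\psi_k(u)=(1-u)r_k$, so $2\int_0^1\psi_k=r_k\le r_k-r_k^2/2+\gamma r_k$. Inserting these values into (15) gives

$$\mathrm{St}(B)\le\frac d2\sum_k(2r_k-r_k^2)+o(d|R|/m).$$

Finally, all groups have size $m$, and $\sum_in_{ik}^2\le m^2(1-r_k)^2+\gamma m^2r_k$. Thus $\delta\ge m\sum_k(2r_k-r_k^2)-\gamma|R|$. Since $|R|\le\sum_ie_i\le4\delta$, part (b) follows. $\blacksquare$

#### 5.1.4 Proof of Lemma 3

Suppose that a group $S_i$ lies in one neighborhood $N(c)$. Then $R_i=S_i$ by Lemma 4(a). If $s_i>2h/\sqrt L$, then $s_i>(h+s_i)/\sqrt L\ge\theta(s_i)$, so $c\in T_i$. In all cases,

$$S_i\ \text{contributes at least}\ \ s_i-2h/\sqrt L\ \ \text{to}\ \mathrm{St}(B).\tag{16}$$

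*Part (a): one star.* Choose a vertex $c$ whose row of $P$ sums to $d$, and a pair with $\Delta_{jk}=\Delta$. Let $S=N(c)$, so that $|S|=(1+o(1))d$. Take the groups $S$, $\ (G_j\cup G_k)\setminus S$, and $G_l\setminus S$ for $l\ne j,k$. They are nonempty by Lemma 4(a).

By (16), $\mathrm{St}(B)\ge(1-o(1))d$. The merged group contributes at most $m$ to $\delta$ and at most $m\Delta/2$ to $\Lambda$. The group $S$ contributes at most $|S|$ and $|S|\Delta_+/2$, respectively. The other groups contribute nothing. Since $\varphi m\le d$, part (a) follows.

*Part (b): $K-1$ stars.* Let $I$ contain one fixed vertex from each of $K-1$ communities. By regularity, $\sum_{c\in I}P_{ac}\ge d/m-\rho$ for all $a$. The events $\{a\in N(I)\}$, $a\notin I$, are independent, and each has probability at least $\varphi-\rho=(1-o(1))\varphi$. Since $|I|=o(n)$ and $n\varphi\ge Kh/2\gg K$, w.h.p. $|N(I)|\ge(1-o(1))n\varphi$.

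Set aside one vertex of $N(I)$, and assign each of the others to one of its neighbors in $I$. Split the resulting groups, if needed, until there are exactly $K-1$ nonempty ones. All remaining vertices form the last group. By (16),

$$\mathrm{St}(B)\ge|N(I)|-1-2Kh/\sqrt L\ge(1-o(1))\,n\varphi .$$

*Part (c): packing stars into equal groups.* Here $h=d$. Fix $\varepsilon>0$ with $1/\varepsilon$ an integer. Take fixed disjoint sets $I_1,\dots,I_{1/\varepsilon^2}$, each with $\lceil\varepsilon m/d\rceil$ vertices from every community. Each has size $(1+o(1))\varepsilon n/d=o(n)$, and $\sum_{c\in I_t}P_{ac}\to\varepsilon$ for all $a$.

Assign every vertex outside these sets to a neighbor in the first $I_t$ that contains one, if there is any. The *star* of $c$ is the set of vertices assigned to $c$. By independence, and since $\rho\to0$, w.h.p. $I_t$ receives

$$(1+o(1))\,n\,e^{-(t-1)\varepsilon}(1-e^{-\varepsilon})$$

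vertices. By Cauchy–Schwarz within each $I_t$, the squared sizes of the stars add up to at least

$$(1-o(1))\,nd\cdot\frac{(1-e^{-\varepsilon})^2}{\varepsilon}\cdot\frac{1-e^{-2/\varepsilon}}{1-e^{-2\varepsilon}} .$$

The product of the two fractions tends to $1/2$ as $\varepsilon\to0$. Letting $\varepsilon\to0$ slowly, we obtain w.h.p. disjoint stars with distinct centers whose squared sizes add up to at least $(1/2-o(1))nd$. Each star has at most $2d$ vertices.

Discard the stars of size at most $\theta(m)=2d/\sqrt L$. This lowers the sum of squares by at most $2nd/\sqrt L$. List the vertices of the remaining stars, one star after another, and then all other vertices. Cut the list into $K$ groups of size $m$.

At most $K$ stars are cut, which loses at most $4Kd^2$. The stars inside the group where the list of stars ends account for at most $2dm$. Both losses are $o(nd)$, because $d=o(m)$ and $K\to\infty$.

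Every earlier group meets at most $m\sqrt L/(2d)+2$ stars. By Lemma 4(a), it has at most $\gamma m$ vertices in each community, so $R_i=S_i$. The center of every star contained in it therefore belongs to $T_i$. Hence $m\,\mathrm{St}(B)\ge(1/2-o(1))\,nd$. $\blacksquare$

## References

[1] I. Lemhadri and Y. Emin. Community recovery in the stochastic block model using PECOK. 2018.

[2] F. Bunea, C. Giraud, M. Royer, and N. Verzelen. PECOK: a convex optimization approach to variable clustering. 2016.

[3] J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.

[4] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.

[5] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267.

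[6] B. Hajek, Y. Wu, and J. Xu. Semidefinite programs for exact recovery of a hidden community. arXiv:1602.06410.

[7] S. Guo, E. X. Fang, and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.

[8] B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

[9] M. Royer. Adaptive clustering through semidefinite programming. *NeurIPS*, 2017.

[10] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[11] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

[12] J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue in random regular graphs. *STOC*, 1989.

[13] A. Frieze and A. Raut. A note on the chromatic number of the square of a sparse random graph. arXiv:2312.03563.

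[14] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
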